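# A Sharp Consistency Threshold for Recurrent Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent temporal difference learning (Rec-TD) evaluates a policy in a partially observable Markov decision process (POMDP) by training an independently recurrent neural network on trajectories of length $T$. Its known error bound contains a truncation term, which was stated to vanish as $T\to\infty$ at every recurrent gain. We determine when the error actually vanishes. We consider $\tanh$ networks with recurrent weights initialized at $\pm\alpha$, max-norm projection, step-size of order $K^{-1/2}$, and $\mathcal Q$-functions that are realizable within the projection radius. The width $m$ and the number of iterations $K$ tend to infinity before $T$. For discount factor $\gamma$, the error tends to zero on every finite POMDP if and only if $\gamma\alpha^2\le1$. If $1<\Lambda<\gamma\alpha^2$, there is a fixed finite POMDP on which the initial network is exact, yet training raises its error above $\Lambda^T$. This holds for all large $T$ in an arithmetic progression, and for all large $T$ if $\gamma\alpha>1$. The base $\gamma\alpha^2$ is optimal.

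## 1 Introduction

Value functions in a POMDP depend on the whole history, and recurrent networks are a standard way to represent them. Cayci and Eryilmaz (2025) gave a finite-time analysis of a natural actor-critic method built from independently recurrent neural networks (IndRNNs). Their bound for the critic, Rec-TD, has the form

$$
\text{error}\ \le\ \frac{C_T}{\sqrt K}+\frac{C_T}{\sqrt m}+\frac{\gamma^T}{1-\gamma}\,(\text{mean squared error at time }T).\tag{1}
$$

For $\tanh$ networks with $\alpha>1$, the constant $C_T$ is exponential in $T$. Their Remarks 5.5 and 5.6 state that the last term still decays geometrically. Exploding gradients would then increase the cost of learning without limiting its accuracy.

Two observations suggest a closer look.

**Observation 1.** Rec-TD uses the output at time $T$ as a target, but never fits that output to anything. In a wide network, the gradient bounds and the projection control it only up to order $\alpha^T$. Thus (1) leaves room for an error of order $(\gamma\alpha^2)^T$.

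**Observation 2.** The classical instability of TD learning needs a feature that grows by more than $1/\gamma$ in one step (Tsitsiklis and Van Roy, 1996). The gradient of an IndRNN unit grows by at most a factor $\alpha$, apart from a bounded additive term. Moreover, a typical unit with $\alpha>1$ saturates. One might therefore expect stability at least when $\gamma\alpha<1$.

We answer three questions in the setting of Section 2: $\tanh$ units, realizable $\mathcal Q$-functions, and $m,K\to\infty$ at fixed $T$.

**Q₁. Can width and data always compensate for exploding gradients?**

▷ No. The error vanishes as $T\to\infty$ on all finite POMDPs exactly when $\gamma\alpha^2\le1$ (Corollary 3.3). For $\gamma=0.99$, failure is already possible at $\alpha=1.006$.

**Q₂. How far can the truncation term be improved?**

▷ When $\gamma\alpha^2>1$, its exponential rate cannot be improved. The error is always $o((\gamma\alpha^2)^T)$ (Theorem 3.1), and every smaller base is exceeded infinitely often on some fixed POMDP (Theorem 3.2). The lower bound concerns the stochastic, projected iterates of the nonlinear network.

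**Q₃. Which part of the method causes the failure?**

▷ The last bootstrap target. If it is replaced by zero, the error is $O(\gamma^T)$ for every $\alpha$ (Theorem 3.1).

### 1.1 Previous work

The closest result is Theorem 5.4 of Cayci and Eryilmaz (2025), which builds on their supervised analysis (Cayci and Eryilmaz, 2024). Both give upper bounds whose behavior changes at $\alpha=1$. Our upper bound uses their drift argument, which follows Bhandari et al. (2018), and adds an estimate that settles the boundary $\gamma\alpha^2=1$. Our main contribution is the lower bound. For other recent guarantees with function approximation in POMDPs, see Kara (2026) and Huang et al. (2026).

Baird (1995) and Tsitsiklis and Van Roy (1996) showed that bootstrapping with linear features can diverge under an unsuitable update distribution. Tsitsiklis and Van Roy (1997) gave an on-policy example with a specially designed nonlinear approximator. Manek and Kolter (2022) showed that regularization need not repair off-policy TD. The principle that an unfitted successor can destabilize TD comes from this literature. Those examples choose the approximator freely. Here it is a prescribed random network, and we choose only the POMDP, which must work for infinitely many $T$. Bootstrapping at a time limit was advocated by Pardo et al. (2018).

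Our proofs borrow two further ideas. Cancelling a leading Taylor coefficient by composing rescaled copies of a map is familiar from splitting methods (Suzuki, 1990; Yoshida, 1990). Noise-driven escape from unstable equilibria is classical in stochastic approximation (Pemantle, 1990). We prove the version we need, since it must allow projection and hold uniformly in the width.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $\operatorname{clip}$ for projection onto $[-1,1]$. Throughout, $\lambda:=\gamma\alpha^2$. Positive constants $c,C$ depend only on $\alpha$, $\gamma$ and the projection radius. Constants $c_T,C_T$, and those in $O_T(\cdot)$, may also depend on the POMDP and $T$, but never on $m$ or $K$.

## 2 Preliminaries on POMDPs and Recurrent TD Learning

We consider a POMDP with finitely many states, observations and actions, rewards $|r_t|\le r_\infty$, and discount factor $\gamma\in(0,1)$. The observation-action pair at time $t$ is a vector $X_t\in\mathbb R^d$ with $|X_t|\le1$. For a fixed, possibly history-dependent policy, let $\bar Z_t=(X_0,\dots,X_t)$ and

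$$\mathcal Q_t(\bar Z_t)=\mathbb E\Big[\sum_{j\ge t}\gamma^{j-t}r_j\,\Big|\,\bar Z_t\Big].$$

### 2.1 The network

A unit with parameter $\theta=(w,u)\in\mathbb R^{1+d}$ has state and tangent feature

$$h_t=\tanh(wh_{t-1}+u\cdot X_t),\qquad h_{-1}=0,\qquad \psi_t=\nabla_\theta h_t.$$

The network output is $F_t(\bar Z_t;\Theta)=m^{-1/2}\sum_{i\le m}c_ih_t(\bar Z_t;\Theta_i)$, with $m$ even.

Let $P$ be the law of $(w,u)$ when $w$ is uniform on $\{\pm\alpha\}$ and, independently, $u\sim\mathcal N(0,I_d)$. For $i\le m/2$, draw $\theta_i\sim P$ and uniform signs $c_i$, all independently. Set $\theta_{i+m/2}=\theta_i$, $c_{i+m/2}=-c_i$ and $\Theta_i(0)=\theta_i$. Then $F_t(\cdot;\Theta(0))=0$.

Given $\rho=(\rho_w,\rho_u)$ with positive entries, let $\Omega$ be the set of parameters in which each unit's $w$ and $u$ are within $\rho_w/\sqrt m$ and $\rho_u/\sqrt m$ of their initial values.

**Assumption 2.1 (Realizability).** There is a map $\mathbf v=(\mathbf v_w,\mathbf v_u)$ with $|\mathbf v_w|\le\rho_w$ and $|\mathbf v_u|\le\rho_u$ such that $\mathcal Q_t=\int\psi_t\cdot\mathbf v\,dP$ for all $t$.

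This is Assumption 5.3 of Cayci and Eryilmaz (2025), together with their condition on the radius.

### 2.2 The algorithm

Each iteration of Rec-TD draws an independent trajectory and performs

$$\Theta(k+1)=\operatorname{Proj}_\Omega\Big[\Theta(k)+\eta\sum_{t<T}\gamma^t\big(r_t+\gamma F_{t+1}-F_t\big)\nabla F_t\Big],\tag{2}$$

with all outputs evaluated at $\Theta(k)$. This is the update analyzed in their Appendix B. We take $\eta=\eta_0/\sqrt K$, where $\eta_0>0$ is arbitrary and may depend on $T$. The loss and the asymptotic error are

$$\mathcal R_T(\Theta)=\mathbb E\sum_{t<T}\gamma^t(F_t-\mathcal Q_t)^2,\qquad
\mathcal E_T=\limsup_{m,K\to\infty}\ \mathbb E\,\frac1K\sum_{k<K}\mathcal R_T(\Theta(k)).$$

No relation between $m$ and $K$ is imposed.

We use the coordinates $v_i=\sqrt m\,c_i(\Theta_i-\theta_i)/\rho_w$. The projection then clips the $w$-coordinate of each $v_i$ to $[-1,1]$, and separately projects its $u$-part onto a ball. For $t\le T$, the first two derivatives of $h_t$ are bounded on $\{|w|\le\alpha+\rho_w\}$. Hence, on $\Omega$,

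$$F_t=\frac{\rho_w}{m}\sum_i\psi_t(\theta_i)\cdot v_i+O_T\Big(m^{-3/2}\sum_i|v_i|^2\Big),\qquad
\sqrt m\,c_i\nabla_{\Theta_i}F_t=\psi_t(\theta_i)+O_T\Big(\frac{|v_i|}{\sqrt m}\Big).\tag{3}$$

## 3 Theoretical Analysis of Rec-TD: Matching Upper and Lower Bounds

**Theorem 3.1 (Upper bound).** Under Assumption 2.1, as $T\to\infty$,

$$\mathcal E_T=O(T^2\gamma^T)\ \text{ if }\alpha\le1,\qquad \mathcal E_T=o\big((\gamma\alpha^2)^T\big)\ \text{ if }\alpha>1.$$

If $F_T$ is replaced by zero in (2), then $\mathcal E_T\le r_\infty^2\gamma^T/(1-\gamma)^3$ for every $\alpha$.

The proof is in Appendix A. The following is our main result.

**Theorem 3.2 (Lower bound).** Fix $\alpha,\gamma,\rho$ and $\Lambda$ with $1<\Lambda<\gamma\alpha^2$. There are an integer $p\ge1$ and a finite POMDP with one action, rewards $\pm1$ and $\mathcal Q_t\equiv0$, with the following property. For every sufficiently large multiple $T$ of $p$, with probability tending to one as $m,K\to\infty$,

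$$\frac1K\sum_{k<K}\mathcal R_T(\Theta(k))\ge\Lambda^T
\qquad\text{and}\qquad
\mathcal R_T\Big(\frac1K\sum_{k<K}\Theta(k)\Big)\ge\Lambda^T.$$

If $\gamma\alpha>1$, one can take $p=1$.

This POMDP satisfies Assumption 2.1 with $\mathbf v=0$. Combining the two theorems gives the threshold.

**Corollary 3.3 (Sharp threshold).** Fix $\alpha,\gamma,\rho$. Then $\mathcal E_T\to0$ for all finite POMDPs and policies satisfying Assumption 2.1 if and only if $\gamma\alpha^2\le1$. If $\gamma\alpha^2>1$, the supremum of $\limsup_T\mathcal E_T^{1/T}$ over these instances equals $\gamma\alpha^2$.

**Remark 3.4 (Relation to the earlier guarantee).** Inequality (1) is not contradicted. The terminal error is bounded in $T$ at each fixed width, but this bound is not uniform in the width. The conclusion of Remarks 5.5 and 5.6 of Cayci and Eryilmaz (2025), that the error vanishes as $T\to\infty$, therefore needs the condition $\gamma\alpha^2\le1$. Theorem 3.2 also covers the averaged iterate, which is the critic passed to their actor.

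## 4 A POMDP on Which Rec-TD Fails

From now on $\lambda>1$, so $\alpha>1$. The construction has two parts. An initial word of inputs keeps a thin slab of units unsaturated while their gradients grow. When $\gamma\alpha\le1$, a short random probe then turns this growth into an instability.

### 4.1 Cancelling the state without cancelling its gradient

For a real word $\sigma=(\sigma_0,\dots,\sigma_L)$, let $H(w,u)$ be the state $h_L$ of a unit with scalar input weight $u$ that reads $\sigma$.

**Lemma 4.1 (Silent words).** For arbitrarily large odd $n$, there is a word with entries in $[-1,1]$ such that:

1. $H(\alpha,u)=H_0u^n+O(u^{n+2})$ and $\partial_wH(\alpha,u)=H_1u+O(u^3)$ near zero, with $H_0H_1\ne0$.
2. All zeros of $H(-\alpha,\cdot)$ and all nonzero zeros of $H(\alpha,\cdot)$ are simple, and $|H(\pm\alpha,u)|\to1$ as $|u|\to\infty$.

The proof is in Appendix B. We always take $n\ge5$ so large that $\alpha^{4/n}\le\sqrt\lambda$.

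**Definition 4.2 (The POMDP).** The only action is encoded by zero. Rewards are independent hidden fair signs, independent of the observations. The first observations are $\sigma_0e_1,\dots,\sigma_Le_1$.

*Case I: $\gamma\alpha>1$.* All later observations are zero. Set $p=\zeta=1$.

*Case II: $\gamma\alpha\le1$.* Fix positive integers $J,D$, a period $p\ge L+J+2$, and numbers $\kappa\in(0,1/\alpha)$ and $\zeta\in(0,1/2)$. A trajectory contains one probe. It is located at $t_*=jp$ with probability $(1-\zeta)\zeta^{j-1}$, for $j\ge1$. The probe draws $i\in\{2,3\}$ and $i'\in\{5,\dots,D+4\}$ uniformly and independently, and emits the following.

| Time | $t_*-J-1$ | $t_*-J$ | $t_*$ | $t_*+1$ |
|---|---|---|---|---|
| Observation | $\kappa e_i$ | $-\alpha\kappa e_i$ | $(e_i+e_{i'})/\sqrt2$ | $e_4$ |

All other observations after time $L$ are zero.

The state space is finite. It stores the position in the initial word, a clock modulo $p$, the status and indices of the probe, and the current reward. In each period, a probe that has not yet occurred starts with probability $1-\zeta$. Since the rewards are centered and independent of the observations, $\mathcal Q_t\equiv0$.

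### 4.2 Reduction to an operator of rank at most two

Fix a large multiple $T$ of $p$, and define

$$\varepsilon=(|H_0|\alpha^{T-L})^{-1/n},\quad I=\{w=\alpha,\ |u_1|\le\varepsilon\},\quad \mu=\frac{P}{P(I)},\quad y=\frac{u_1}{\varepsilon},\quad \hat\psi_t=\frac{\psi_t}{H_1\varepsilon\alpha^{t-L}}.$$

Then $P(I)\asymp\varepsilon$. On $I$, the measure $\mu$ is a probability measure. Under it, $y$ is asymptotically uniform on $[-1,1]$ and independent of the Gaussians $u_2,u_3,\dots$. Let $\phi=y\mathbf 1_I$. We regard multiples of $\phi$ as vector-valued functions supported on the $w$-coordinate.

Write $f\otimes g$ for the operator $v\mapsto f\int g\cdot v\,d\mu$. By (3), the linearized mean update at infinite width is a positive multiple of $\mathbb E\mathcal K$, where

$$\mathcal K=\sum_{t<T}\lambda^{t-T}\,\hat\psi_t\otimes(\gamma\alpha\hat\psi_{t+1}-\hat\psi_t).\tag{4}$$

Let $B=(\alpha-1)/(\lambda-1)$. Note that $B<1$ exactly in Case I.

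In **Case I**, set

$$A_0=\alpha\mathcal K,\quad \omega=1,\quad a=0,\quad b=\phi,\quad \ell=(1-B)\phi,\quad \tilde b=\hat\psi_{T-1}.$$

In **Case II**, let $\zeta_T=(1-\zeta)\zeta^{T/p-1}$ be the probability that $t_*=T$. For $i=2,3$, let

$$M(x)=\mathbb E_{\xi\sim\mathcal N(0,1)}\operatorname{sech}^2\frac{x+\xi}{\sqrt2},\qquad q_i=\operatorname{sech}^2(\kappa u_i),\qquad \chi_i=q_i\,(B-M(u_i)).$$

Set

$$A_0=\frac{4\alpha\,\mathbb E\mathcal K}{\kappa^2\zeta_T},\quad
\omega=\frac{\chi_2+\chi_3}{q_2+q_3},\quad
a=\phi\,\frac{q_2+q_3}{\kappa},\quad
b=\phi\,\frac{q_3-q_2}{\kappa^2},\quad
\ell=\phi\,\frac{\chi_2-\chi_3}{\omega}.$$

Also set $\tilde b=\kappa^{-2}(\hat\psi^{(3)}_{T-1}-\hat\psi^{(2)}_{T-1})$, where the superscript is the index $i$ of a probe at $t_*=T$. Since $M(0)<1\le B$, we have $0<B-M(0)\le\omega\le B$.

In both cases, define

$$A=-a\otimes\omega a+b\otimes\omega\ell.$$

Let $\|f\|_*=\max\{\|f\|_{L^1(\mu)},\|f\|_{L^2(\mu)}\}$. An operator has *size at most $\delta$* if its kernel is that of a finite sum $\sum_jf_j\otimes g_j$ with $\sum_j\|f_j\|_*\|g_j\|_*\le\delta$.

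**Proposition 4.3 (Reduction).** For every $\delta>0$ and $\Lambda<\lambda$, the parameters in Definition 4.2 can be chosen, with $\kappa$ arbitrarily small, so that $\lambda\alpha^{-4/n}\zeta^{1/p}>\Lambda$ and the following holds. For all large multiples $T$ of $p$, the operator $A_0-A$ has size at most $\delta$, and $\|\tilde b-b\|_*\le\delta$.

**Remark 4.4 (Why the threshold is $\gamma\alpha^2=1$).** The condition $\lambda>1$ makes the last time steps dominate (4). Before time $T$, the normalized features of the two probes differ by order $\kappa^2$. At time $T$, they differ by order one. Their *difference* thus grows by an arbitrarily large factor in the one step whose endpoint is never fitted. This produces the unstable term $b\otimes\omega\ell$. Their common part produces the damping term $-a\otimes\omega a$, which by symmetry does not act on $b$.

### 4.3 From instability to a persistent error

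Let $\mu_m$ give mass $1/(mP(I))$ to each unit, and evaluate functions of $\theta$ at $\theta_1,\dots,\theta_m$. From here on, $v_k$ denotes the whole rescaled iterate at step $k$.

**Proposition 4.5 (Escape and trapping).** There are $c,\delta,\kappa_0>0$, depending only on $\alpha,\gamma,\rho$, with the following property. Choose the POMDP by Proposition 4.3, with $\kappa\le\kappa_0$ in Case II, and fix a large multiple $T$ of $p$. With probability tending to one as $m,K\to\infty$, there is a sign such that

$$\pm\int\tilde b\cdot v_k\,d\mu_m\ge c\qquad\text{for all }K^{3/4}\le k\le K.$$

Propositions 4.3 and 4.5 are proved in Appendices C and D.

**Proof of Theorem 3.2.** The functional in Proposition 4.5 is linear and bounded on $\Omega$. Its absolute value is therefore at least $c/2$ at the averaged iterate, as well as at all but $o(K)$ iterates. Consider any such point. By (3),

$$F_{T-1}=\rho_wH_1\varepsilon\alpha^{T-1-L}P(I)\int\hat\psi_{T-1}\cdot v\,d\mu_m+O_T(m^{-1/2}).$$

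In Case I, the integral has absolute value at least $c/2$. In Case II, it has absolute value at least $c\kappa^2/4$ on one of two histories, each of probability $\zeta_T/2$. Thus, for large $m$ and with $c',c''>0$ independent of $T$,

$$\mathcal R_T\ge\gamma^{T-1}\mathbb EF_{T-1}^2\ge c'\zeta^{T/p}\lambda^T\varepsilon^4\ge c''\big(\lambda\alpha^{-4/n}\zeta^{1/p}\big)^T.$$

This exceeds $\Lambda^T$ for large $T$. ∎

## 5 Conclusion

For $\tanh$ IndRNNs and realizable $\mathcal Q$-functions, Rec-TD is consistent on all finite POMDPs exactly when $\gamma\alpha^2\le1$. Above this threshold, longer trajectories can make the error exponentially larger, with optimal base $\gamma\alpha^2$. Removing the terminal bootstrap restores consistency at every gain.

Our lower bound is asymptotic in $m$ and $K$, and it concerns the critic's loss. We have not determined the smallest width at which the failure appears, or its effect on the return of the learned policy. It also remains open whether one POMDP can fail at all large $T$ when $\gamma\alpha\le1<\gamma\alpha^2$.

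## A Proof of Theorem 3.1

**Drift inequality.** Let $\bar\Theta_i=\theta_i+c_i\mathbf v(\theta_i)/\sqrt m$, so that $\bar\Theta\in\Omega$. Let $E_t=F_t-\mathcal Q_t$. By (3) and the variance bound for an empirical mean,

$$\nabla F_t\cdot(\Theta-\bar\Theta)=E_t+O_T(m^{-1/2})$$

in $L^2$, uniformly on $\Omega$. By the Bellman equation, the temporal difference at time $t$ has conditional mean $\gamma\mathbb E[E_{t+1}\mid\bar Z_t]-E_t$. The inequality $2E_tE_{t+1}\le E_t^2+E_{t+1}^2$ gives

$$2\sum_{t<T}\gamma^t(\gamma E_{t+1}-E_t)E_t\le-(1-\gamma)\sum_{t<T}\gamma^tE_t^2+\gamma^TE_T^2.$$

Since projection is nonexpansive, one step increases $\mathbb E|\Theta-\bar\Theta|^2$ by at most

$$-\eta(1-\gamma)\mathbb E\mathcal R_T+\eta\gamma^T\mathbb EE_T^2+C_T(\eta m^{-1/2}+\eta^2).$$

By (3), $|F_T|\le|\rho|\,m^{-1}\sum_i|\psi_T(\theta_i)|+O_T(m^{-1/2})$. Summing over $k$ therefore yields

$$\mathcal E_T\le\frac{2\gamma^T}{1-\gamma}\Big(|\rho|^2\,\mathbb E|\psi_T|^2+\frac{r_\infty^2}{(1-\gamma)^2}\Big).$$

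If $F_T$ is replaced by zero, the same drift bound holds with $E_T=-\mathcal Q_T$. This proves the last claim of the theorem.

**Bounding $\mathbb E|\psi_T|^2$.** The chain rule gives $|\psi_t|\le(1-h_t^2)(\alpha|\psi_{t-1}|+\sqrt2)$. For $\alpha\le1$, it follows that $|\psi_T|\le\sqrt2(T+1)$. For $\alpha>1$,

$$\alpha^{-T}|\psi_T|\le\sqrt2\sum_{s\le T}\alpha^{-s}\prod_{t=s}^T(1-h_t^2).$$

The right side is uniformly bounded, and it tends to zero whenever $h_t\not\to0$. Fix an infinite input sequence. There are three possibilities.

- All inputs vanish. Then $\psi_t\equiv0$.
- Some nonzero input $x$ occurs infinitely often. Then $h_t\to0$ would force $u\cdot x=0$, which has probability zero.
- There is a last nonzero input, at time $s$. Then $h_s$ is a nonconstant analytic function of $u$, so it is almost surely nonzero. Hence $|h_t|$ tends to the positive fixed point of $x\mapsto\tanh(\alpha x)$.

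The alphabet is finite, so these cases are exhaustive. Dominated convergence gives $\mathbb E|\psi_T|^2=o(\alpha^{2T})$. ∎

## B Proof of Lemma 4.1

Consider a word $\sigma$ of even length $N$ with nonzero entries. Suppressing $w$, let $R(h,u)$ be the final state when the initial state is $h$. This function is analytic and odd in $(h,u)$. For $w=\pm\alpha$, it satisfies $\partial_hR\ne0$ and

$$R(h,u)=H(w,u)+w^Nh\,(1+O(h^2+u^2)).$$

The last entry is nonzero, so $R(h,u)$ tends to opposite limits $\pm1$ as $u\to\pm\infty$. In particular, $H(\alpha,\cdot)$ vanishes at zero to a finite odd order $n$.

Let $l(w)$ be the coefficient of $u$ in $H(w,u)$. The concatenation $(\sigma,\vartheta\sigma)$ has response $R(H(w,u),\vartheta u)$. Its linear coefficient is $(w^N+\vartheta)l(w)$. At $w=\alpha$, its coefficient of $u^n$ is $(\alpha^N+\vartheta^n)H_0$.

**Raising the order.** Start from $(1,-\alpha)$, for which $l(w)=w-\alpha$ and $n\ge3$. The choice $\vartheta=-\alpha^{N/n}$ strictly increases the order. Since $n>1$, the factor $w^N+\vartheta$ is nonzero at $w=\pm\alpha$. Repeating this step makes $n$ arbitrarily large, while $l$ keeps a simple zero at $\alpha$ and stays nonzero at $-\alpha$. This proves part 1, and shows that the zero of $H(-\alpha,\cdot)$ at the origin is simple.

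**Making the other zeros simple.** Concatenate once more with some $\vartheta>0$. This preserves the order and the properties of $l$. Fix $w=\pm\alpha$, and let $\Phi(u,s)=R(H(w,u),s)$.

A singular zero of $\Phi$ has $\partial_uH(w,u)=0$, which holds for only countably many $u$. For each such $u$, the nonconstant analytic function $\Phi(u,\cdot)$ has countably many zeros. Thus $\{\Phi=0,\ u\neq0\}$ is the union of a countable set and a smooth one-dimensional manifold.

Apply Sard's theorem to $(u,s)\mapsto s/u$ on this manifold. For almost every $\vartheta>0$, the line $s=\vartheta u$ avoids the countable set and meets the manifold transversally. For such $\vartheta$, all nonzero zeros of $u\mapsto\Phi(u,\vartheta u)$ are simple. Choose a $\vartheta$ that works for both signs of $w$. Finally, rescale the word into $[-1,1]$, which only rescales $u$. ∎

## C Proof of Proposition 4.3

### C.1 Features on the quiet path

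Let $\psi_t^\circ$ be the feature on the path consisting of the silent word followed by zeros. Constants $C_\sigma$ may depend on the word.

**Lemma C.1.** For large $T$ and all $t\le T$, we have $\|\hat\psi^\circ_t\|_*\le C_\sigma\alpha^{2(T-t)/n}$. Moreover,

$$\lim_{n\to\infty}\ \limsup_{T\to\infty}\ \sum_{t\le T}\lambda^{t-T}\|\hat\psi_t^\circ-\phi\|_*^2=0.$$

*Proof.* Let $G_j$ be the $j$-fold iterate of $x\mapsto\tanh(\alpha x)$. It is odd, and concave on $[0,\infty)$, and $G_j'=\alpha^j\prod_{i=1}^j(1-G_i^2)$. Hence, for $|x|\le1$,

$$0\le G_j'(x)\le\min\{\alpha^j,1/|x|\},\qquad 0\le1-\alpha^{-j}G_j'(x)\le C\alpha^{2j}x^2.\tag{5}$$

For $t\ge L$, the chain rule gives

$$\psi_t^\circ=(w/\alpha)^{t-L}G_{t-L}'(H)\nabla H+\mathrm{rem}_t,\qquad|\mathrm{rem}_t|\le t.\tag{6}$$

Indeed, differentiating the occurrence of $w$ at a step $s>L$ contributes a term of magnitude $|h_{s-1}|G'_{t-s+1}(h_{s-1})/\alpha\le1$.

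Choose $u_0>0$ so that, for $w=\alpha$ and $|u_1|\le u_0$,

$$\tfrac12|H_0u_1^n|\le|H|\le2|H_0u_1^n|,\qquad|\nabla H|\le2|H_1u_1|.$$

Call the first term of (6), restricted to this region, the *main part*. For $t<L$, let the main part be zero.

**Bounding the rest.** Outside this region, $H$ has finitely many zeros, all simple. So the event $|H|\le x$ has probability at most $C_\sigma x$ there. Since $\nabla H$ is bounded, (5) and (6) show that $\psi_t^\circ$ minus its main part has $L^2(P)$-norm at most $C_\sigma\alpha^{t/2}$. After normalization, its $*$-norm is at most

$$C_\sigma\alpha^{-t/2}\varepsilon^{-2}\le C_\sigma\,\alpha^{2(T-t)/n}\,\alpha^{-t(1/2-2/n)}.$$

This satisfies the first claim. Its contribution to the weighted sum tends to zero as $T\to\infty$.

**Bounding the main part.** Put $j=T-t$ and $y_j=(2\alpha^j)^{1/n}$. By (5), the normalized main part is bounded by

$$2|y|\min\{1,(y_j/|y|)^n\}.$$

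For large $T$, the $\mu$-density of $y$ on $\{w=\alpha\}$ is at most one. Integration gives a $*$-norm of at most $Cy_j^2\le C\alpha^{2j/n}$, with $C$ independent of the word. This proves the first claim.

For $q=1,2$, the integral of the $q$-th power of this bound over $|y|>1$ is

$$2^{q+1}\Big(\frac{y_j^{q+1}-1}{q+1}+\frac{y_j^{q+1}}{nq-q-1}\Big).$$

For fixed $j$, this tends to zero as $n\to\infty$. On $|y|\le1$, we have $\nabla H/(H_1\varepsilon)-\phi\to0$ uniformly as $T\to\infty$. There, (5) also gives $|1-\alpha^{L-t}G'_{t-L}(H)|\le C|y|^{2n}$.

Thus, for each $j$, the distance from the main part to $\phi$ vanishes in the iterated limit. The weighted squared distances are dominated by $C\lambda^{-j}\alpha^{4j/n}\le C\lambda^{-j/2}$. Dominated convergence completes the proof. ∎

### C.2 The mean update

Suppose that the features in (4) equal $f$ for $t<T$ and $f'$ for $t=T$, where $\|f\|_*,\|f'\|_*\le1$. Summing the geometric series, with $\gamma\alpha/\lambda=1/\alpha$, gives

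$$\mathcal K=\alpha^{-1}f\otimes(f'-Bf)\tag{7}$$

up to size $C\lambda^{-T}$. Suppose instead that the features differ from these by errors $\Delta_t$, with $\sum_t\lambda^{t-T}\|\Delta_t\|_*^2\le x^2\le1$. By Cauchy–Schwarz, (7) then holds with an additional error of size $Cx$.

In Case I, take $f=f'=\phi$. Lemma C.1 proves the proposition once $n$ is large.

For Case II, we divide the trajectories according to $t_*$. Write $o_n(1)$ for a quantity that vanishes when first $T\to\infty$ and then $n\to\infty$, with $J,\kappa,D,\zeta$ fixed. The bounds denoted this way do not depend on $p$.

**Trajectories with $t_*=T$.** The path is quiet up to time $s=T-J-2$. For $s<t\le T$,

$$\psi_t=w^{t-s}\prod_{j=s+1}^t(1-h_j^2)\,\psi_s^\circ+O_J(1).\tag{8}$$

After normalization, the last term vanishes as $T\to\infty$. By Lemma C.1, replacing $\hat\psi_s^\circ$ with $\phi$ costs $o_n(1)$ in $*$-norm. On $I$ we have $|h_s|\le2|y|^n$, and the product in (8) is $C_J$-Lipschitz in $h_s$. We may therefore also set $h_s=0$, at a cost of $o_n(1)$.

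Starting from $h_s=0$, we get

$$h_{s+1}=\tanh(\kappa u_i),\qquad h_{s+2}=\tanh\big(\alpha\tanh(\kappa u_i)-\alpha\kappa u_i\big).$$

Hence $|h_j|\le\alpha^J|\kappa u_i|^3$ for $s+2\le j<T$. Up to $C_J\kappa^3+o_n(1)$ in $*$-norm, it follows that

$$\hat\psi_t=\phi q_i\quad(s<t<T),\qquad \hat\psi_T=\phi q_i\operatorname{sech}^2\frac{u_i+u_{i'}}{\sqrt2}.\tag{9}$$

Only $\hat\psi_T$ depends on $i'$, and it enters (4) linearly. Averaging over $i'$ replaces its last factor by $M(u_i)$, with $*$-norm error at most $D^{-1/2}$. For $t\le s$, we use Lemma C.1 and $\|\phi-\phi q_i\|_*\le C\kappa^2$. These times have total weight at most $C\lambda^{-J}$.

Now (7) gives

$$\mathbb E[\mathcal K\mid t_*=T]=-\frac1{2\alpha}\sum_{i=2,3}\phi q_i\otimes\phi\chi_i=\frac{\kappa^2}{4\alpha}A$$

up to size $C\kappa^2\lambda^{-J/2}+C_J\kappa^3+CD^{-1/2}+o_n(1)$. The second equality uses the identity

$$2(f_2\otimes g_2+f_3\otimes g_3)=(f_2+f_3)\otimes(g_2+g_3)+(f_2-f_3)\otimes(g_2-g_3).$$

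**Trajectories with $t_*>T$.** These are quiet through time $T$, and their total probability is at most $2\zeta\zeta_T$. They contribute size at most $\zeta(C+o_n(1))$ to $\mathbb E\mathcal K/\zeta_T$.

**Trajectories with $t_*=T-jp$, $j\ge1$.** These have probability $\zeta^{-j}\zeta_T$. For $t\le t_*$, Lemma C.1 and the analogue of (8) give $\|\hat\psi_t\|_*\le C_{\sigma,J}\alpha^{2(T-t)/n}$.

For $t>t_*$, put $U_t=|\partial h_t/\partial u_4|$. The coordinate $u_4$ is read only once, so $h_t$ is monotone in $u_4$. As $|h_t|\le1$, we get $\mathbb E_{u_4}U_t\le2/\sqrt{2\pi}\le1$. Also $U_t\le\alpha^{t-t_*}$, so $\mathbb E_{u_4}U_t^2\le\alpha^{t-t_*}$. As in (6),

$$|\psi_t|\le U_t(\alpha|\psi_{t_*}|+2)+t.$$

Since $\psi_{t_*}$ does not depend on $u_4$, we obtain

$$\|\hat\psi_t\|_*\le C_{\sigma,J}\,\alpha^{2jp/n}\,\alpha^{-(t-t_*)/2}.$$

In Case II we have $\lambda\le\alpha$. Together with $\alpha^{4/n}\le\sqrt\lambda$, this bounds the size of $\mathcal K$ by

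$$C\sum_{t\le T}\lambda^{t-T}\|\hat\psi_t\|_*^2\le C_{\sigma,J}\,jp\,\lambda^{-jp/2}.$$

**Final step.** Altogether, $A_0-A$ has size at most

$$C\lambda^{-J/2}+C_J\kappa+\frac{C}{\kappa^2}\Big(D^{-1/2}+\zeta+o_n(1)+C_{\sigma,J}\sum_{j\ge1}jp\,\zeta^{-j}\lambda^{-jp/2}\Big).$$

By (9), $\|\tilde b-b\|_*\le C_J\kappa+\kappa^{-2}o_n(1)$. Choose $J$, then $\kappa$, then $D$ and $\zeta$, then $n$, and finally $p$. Both bounds are then below $\delta$ for large $T$. The last two choices can also ensure $\lambda\alpha^{-4/n}\zeta^{1/p}>\Lambda$. ∎

## D Proof of Proposition 4.5

### D.1 The rescaled iteration

We use the inner product $\langle f,g\rangle=\int\omega\,f\cdot g\,d\mu_m$ and its norm $\|\cdot\|$. Let $\|\cdot\|_I$ be its restriction to the $w$-coordinates of the units in $I$. The projection $\Pi$ acts on each unit separately, and on $w$ separately from $u$. It is therefore nonexpansive for both. In this inner product,

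$$Av=-a\langle a,v\rangle+b\langle\ell,v\rangle.$$

Multiplying $\eta$ by a positive constant independent of $m$ and $K$, we can write (2) as

$$v_0=0,\qquad v_{k+1}=\Pi\big(v_k+\eta g_k(v_k)\big).$$

Given the initialization, the maps $g_k$ are independent and identically distributed. Their mean $\bar g$ has linear part $A_0$, now taken with respect to $\mu_m$. For $s>0$, define $v^s=\operatorname{clip}(sb)$, and let $v^\infty=\operatorname{sign}(b)$.

**Lemma D.1.** There are $c,C$ and $r,\beta\in(0,1)$, depending only on $\alpha,\gamma,\rho$, such that the following holds for small $\kappa$ and large $T$. With probability tending to one as $m\to\infty$:

1. $\|A_0-A\|\le C\delta$. For feasible $v$, $\|\bar g(v)-A_0v\|\le C_Tm^{-1/2}\|v\|$ and $\|\bar g(v)-Av\|\le C\delta\min\{\|v\|,1\}$.
2. $\|b\|,\|\ell\|,\|\mathbf 1_I\|\le C$. For all $0<s\le\infty$,
$$\langle\ell,v^s\rangle\ge c\min\{s,1\},\qquad|\langle a,v^s\rangle|\le\frac{\delta\min\{s,1\}}{1+\|a\|}.$$
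3. If $\|v-v^\infty\|_I\le r$, then $\langle\ell,v\rangle\ge c/2$ and $\int b\cdot v\,d\mu_m\ge c$. Also, $\|\mathbf 1_{I\cap\{|b|<\beta\}}\|\le r/8$.
4. For feasible $v$, $\|g_k(v)\|_\infty\le C_T$ and $\|g_k(v)-g_k(0)\|_\infty\le C_T\|v\|_\infty$. For every $f$, $\operatorname{Var}\langle f,g_k(0)\rangle\ge c_T\|A_0^*f\|^2$.

*Proof.* **Part 1.** Apply the law of large numbers to the finitely many factors in the representation of $A_0-A$. Since $c\le\omega\le C$, we get $\|(A_0-A)v\|\le C\delta\min\{\|v\|,\|v\|_\infty\}$. The reward terms have mean zero, so (3) gives the bound on $\bar g-A_0$. Feasible points satisfy $\|v\|_\infty\le C$ and $\|v\|\le C_T$, which gives the last bound for large $m$.

**Parts 2 and 3.** We give the argument for Case II. Case I is the same, with $b=\phi$, $\ell=(1-B)\phi$ and $a=0$.

We have $|b|\le u_2^2+u_3^2$, and $b\to\phi(u_2^2-u_3^2)$ pointwise as $\kappa\to0$. Also,

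$$\omega\ell=\phi\,(M(u_3)-M(u_2))+O(\kappa^2)\quad\text{in }L^2(\mu).$$

These give the norm bounds. The function $\operatorname{sech}^2$ is a mixture of indicators of symmetric intervals, so $M(x)$ is strictly decreasing in $|x|$. The leading term above therefore has the sign of $b$. Since

$$\min\{s,1\}\min\{|b|,1\}\le|v^s|\le\min\{s,1\}\max\{|b|,1\},$$

the lower bound on $\langle\ell,v^s\rangle$ follows for small $\kappa$.

Swapping $u_2$ and $u_3$ preserves $\mu$, $a$ and $\omega$, and negates $b$. Hence $\int\omega\,a\cdot v^s\,d\mu=0$. For fixed $\kappa$, the functions $v^s/\min\{s,1\}$ are uniformly bounded and extend continuously to the compact parameter interval $[0,\infty]$. The uniform law of large numbers gives the bound on $\langle a,v^s\rangle$.

Both $\langle\ell,v^\infty\rangle$ and $\int|b|\,d\mu_m$ are bounded below, so Cauchy–Schwarz gives a suitable $r$. The limiting law of $b$ on $I$ has no atom at zero, which gives a suitable $\beta$.

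**Part 4.** The first two bounds follow from (3). The vector $g_k(0)$ is a combination of $r_t\hat\psi_t$, for $t<T$, with fixed nonzero coefficients. Independence of the rewards gives

$$\operatorname{Var}\langle f,g_k(0)\rangle\ge c_T\sum_{t<T}\mathbb E\langle f,\hat\psi_t\rangle^2.$$

By (4) and Cauchy–Schwarz, $\|A_0^*f\|^2$ is at most $C_T$ times the same sum. ∎

### D.2 Escape, growth and trapping

Condition on an initialization satisfying Lemma D.1. We take $\delta$ small in terms of $c,C,r,\beta$. This choice does not depend on $\|a\|$, which is of order $1/\kappa$ in Case II.

Let $k_0=\lceil\tau/\eta\rceil$ for an auxiliary $\tau>0$. Below, *with high probability* means that the failure probability vanishes when first $m,K\to\infty$ and then $\tau\to\infty$.

**Step 1: Escape from zero.** Define the linear process

$$\tilde v_0=0,\qquad\tilde v_{k+1}=(\mathrm{Id}+\eta A_0)\tilde v_k+\eta g_k(0).$$

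The noise $g_k(0)$ is a centered combination of a fixed number of bounded features. Doob's inequality shows that $\max_{k\le k_0}\|\eta\sum_{j<k}g_j(0)\|_\infty=O(\sqrt\eta)$ in probability, for fixed $T$ and $\tau$. By part 4 and Gronwall's inequality, the iterates obey the same bound until the projection first acts. Hence, with probability tending to one, it does not act before $k_0$.

The recursion for $v_k-\tilde v_k$ has a drift error of norm at most $C_T\eta m^{-1/2}\|v_k\|$, and martingale increments of norm at most $C_T\eta\|v_k\|_\infty$. Therefore

$$\|v_{k_0}-\tilde v_{k_0}\|=o(\sqrt\eta)\quad\text{in probability}.\tag{10}$$

Letting $s\to0$ in part 2 gives $z_0:=\langle\ell,b\rangle\ge c$, and so $\|b\|\ge c/C$. Put $e=b/\|b\|$. By parts 1 and 2, for $x\perp e$ we can write

$$A_0e=z'e+f,\qquad A_0x=\langle\ell',x\rangle e+Nx,$$

where $f\perp e$, $N$ acts on $e^\perp$, and

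$$|z'-z_0|+\|f\|\le C\delta,\qquad\|\ell'\|\le C,\qquad\langle Nx,x\rangle\le C\delta\|x\|^2.$$

For $z\ge z_0/2$, we have $\|(z-N)^{-1}\|\le4/z_0$. By the intermediate value theorem, the equation $z=z'+\langle\ell',(z-N)^{-1}f\rangle$ has a solution $z_1=z_0+O(\delta)$. The vector $x_1=(z_1-N)^{-1}f$ then satisfies

$$\|x_1\|\le C\delta,\qquad A_0(e+x_1)=z_1(e+x_1).$$

Write $\tilde v_k=\Upsilon_k(e+x_1)+\tilde v_k^\perp$, where $\Upsilon_k=\langle e,\tilde v_k\rangle$. The component $\tilde v_k^\perp$ follows its own linear recursion, with drift $x\mapsto Nx-x_1\langle\ell',x\rangle$. The quadratic form of this drift is at most $C\delta\|x\|^2$. Hence, for small $\eta$,

$$\mathbb E\|\tilde v_{k_0}^\perp\|^2\le C_T\eta\tau\exp(C\delta\tau).$$

On the other hand, part 4 and Cauchy–Schwarz give

$$
\operatorname{Var}\Upsilon_{k_0}\ge c_T\sum_{j<k_0}\|\eta A_0^*(\mathrm{Id}+\eta A_0^*)^je\|^2
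\ge\frac{c_T}{k_0}\|(\mathrm{Id}+\eta A_0^*)^{k_0}e-e\|^2
\ge\frac{c_T}{4k_0}\big((1+\eta z_1)^{k_0}-1\big)^2.
$$

The last step takes the inner product with $e+x_1$. The variable $\Upsilon_{k_0}$ is a sum of independent centered terms of size $O(\eta)$. By the Berry–Esseen theorem, its standardized law tends to the normal law, uniformly in $m$. Thus, with high probability,

$$|\Upsilon_{k_0}|\ge\sqrt\eta\exp(z_0\tau/2),\qquad\|\tilde v^\perp_{k_0}\|\le\sqrt\eta\exp(z_0\tau/4).$$

Replacing $(b,\ell,\tilde b)$ by their negatives preserves $A$ and Lemma D.1. So we may assume that $s_{k_0}:=\Upsilon_{k_0}/\|b\|$ is positive. Since $b$ is bounded and $s_{k_0}\to0$ in probability, we may also assume $v^{s_{k_0}}=s_{k_0}b$. By (10), with high probability,

$$\|v_{k_0}-v^{s_{k_0}}\|\le C\delta s_{k_0},\qquad s_{k_0}\ge R\sqrt\eta,\qquad R:=c\exp(z_0\tau/2).\tag{11}$$

**Step 2: Growth along the curve $v^s$.** For $k\ge k_0$, let

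$$s_{k+1}=s_k+\eta\langle\ell,v_k\rangle,\qquad\Delta_k=v_k-v^{s_k},\qquad\iota=\beta\min\{c/(2C),\,r/16\},$$

with $c,C$ from Lemma D.1. Stop when $s_k\ge1/\beta$ or $\|\Delta_k\|>\iota s_k$.

Before stopping, part 2 gives $\langle\ell,v_k\rangle\ge c_1s_k$, where $c_1=c\beta/2$. So $s_k$ increases geometrically. Since the increment is positive,

$$v^{s_{k+1}}=\Pi\big(v^{s_k}+\eta\langle\ell,v_k\rangle b\big).$$

The damping term satisfies

$$-\langle a,\Delta_k\rangle\langle a,v_k\rangle\le\tfrac14\langle a,v^{s_k}\rangle^2\le\delta^2s_k^2.$$

Let $\xi_k=g_k(v_k)-\bar g(v_k)$. Nonexpansiveness, part 1 and $\|v_k\|\le Cs_k$ yield

$$\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2+C\delta\eta s_k^2+C_T\eta^2+2\eta\langle\Delta_k,\xi_k\rangle.\tag{12}$$

In the following, sums start at $k_0$. Geometric growth and (11) give

$$\sum_{j<k}\eta s_j^2\le\frac{s_k^2}{2c_1},\qquad\eta^2\le\frac{\eta s_j^2}{R^2},\qquad\sum_{j<k}\frac{\eta^2}{s_j^2}\le\frac{2}{c_1R^2}.$$

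By the last bound and Doob's inequality, the stopped martingale $W_k=\sum_{j<k}\eta\langle\Delta_j,\xi_j\rangle/s_j^2$ satisfies $\mathbb E\sup_kW_k^2\le C_T/R^2$. As $s_j$ is increasing, summation by parts gives

$$\Big|\sum_{j<k}\eta\langle\Delta_j,\xi_j\rangle\Big|\le2s_k^2\sup_j|W_j|.$$

Summing (12), we obtain, up to and including the stopping time,

$$\frac{\|\Delta_k\|^2}{s_k^2}\le C\delta+\frac{C_T}{R^2}+4\sup_j|W_j|.$$

For small $\delta$, this is below $\iota^2$ with high probability. The process then stops because $s_k$ enters $[1/\beta,2/\beta]$. This takes $O(\eta^{-1}\log(1/\eta))=o(K^{3/4})$ steps. At that time, $v^{s_k}=v^\infty$ wherever $|b|\ge\beta$. Part 3 therefore gives

$$\|v_k-v^\infty\|_I\le2\iota/\beta+r/8\le r/4.$$

**Step 3: Trapping.** Let $V_k=\|v_k-v^\infty\|_I^2$, and suppose that $r^2/4\le V_k\le r^2$. On the $w$-coordinates in $I$, we have $b\,(v_k-v^\infty)=-|b|\,|v_k-v^\infty|$ and $|v_k-v^\infty|\le2$. By part 3,

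$$\langle b,v_k-v^\infty\rangle\le-\frac\beta2\big(V_k-4(r/8)^2\big)\le-\frac{\beta r^2}{16},\qquad\langle\ell,v_k\rangle\ge\frac c2.$$

We bound the damping term as in Step 2 and use part 1. For small $\delta$ and $\eta$,

$$\mathbb E[V_{k+1}-V_k\mid v_k]\le2\eta\Big(-\frac{c\beta r^2}{32}+C\delta\Big)+C_T\eta^2\le-c_2\eta,$$

with $c_2>0$. Also $|V_{k+1}-V_k|\le C_T\eta$. By Hoeffding's lemma, $\exp(c_TV_k/\eta)$ is a supermartingale while $V_k$ stays in this band, for a sufficiently small $c_T>0$.

Each entry into the band from below occurs at a value of at most $r^2/2$. It therefore leads to an exit above $r^2$ with probability at most $\exp(-c_Tr^2/(2\eta))$. There are at most $K$ entries, and $1/\eta$ is of order $\sqrt K$. So, with high probability, $V_k\le r^2$ from the end of Step 2 until time $K$.

**Final step.** Part 3, Proposition 4.3 and the law of large numbers now give

$$\int\tilde b\cdot v_k\,d\mu_m\ge c-C\delta\ge c/2\qquad\text{for all }K^{3/4}\le k\le K,$$

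with the sign chosen in Step 1. The event that this holds for some sign does not involve $\tau$. Letting $\tau\to\infty$ shows that its probability tends to one as $m,K\to\infty$. ∎
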